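# Frustration and the Tolerance of Neural Networks to Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-associative network with one hidden layer can be iterated by feeding its output back to its input. If the decoder is the transpose of the encoder, an energy function rules out cycles. Training usually achieves this symmetry only approximately. We determine when approximate symmetry suffices, for encoders with no vanishing minor. Suppose that the sign of each minor is the product of a sign attached to its rows and a sign attached to its columns. Then, with any nearby decoder, every trajectory converges to a fixed point, for all thresholds and all bounded continuous nondecreasing local functions. Otherwise no asymmetry is tolerated: every decoder without vanishing minors, other than a diagonal rescaling of the transpose, produces a cycle for sigmoid units with suitable temperature and thresholds. We apply these results to principal component networks and to parallel iterations.

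## 1. Introduction

Symmetry of the connections has been the standard explanation for the absence of oscillations in neural networks since the work of Goles and Olivos [7] and Hopfield [8]. Fogelman Soulié, Mejia, Goles and Martinez [5], and also Marcus and Westervelt [13], carried the energy method over to continuous states in discrete time.

In [5] the method is applied to a trained auto-associator whose output is fed back to its input, a form of memory that has since been studied on a much larger scale [14]. The theory requires the decoder $W_2$ to equal the transposed encoder $W_1^\top$, and backpropagation does not deliver this exactly. The authors of [5] measure the discrepancy $\delta$, find it small, and judge it low enough for the theory to apply. We ask what this judgment presupposes: **for which encoders is there any level of asymmetry low enough to exclude cycles?**

Examples of both behaviors are known. Di Marco, Forti and Tesi [4] found families of continuous-time networks with limit cycles arbitrarily close to symmetry. Totally positive systems, on the other hand, converge with no symmetry at all [1,15]. Conditions for an autoencoder with unequal weights to have a potential are given in [9]. To our knowledge, no criterion was available for deciding whether a given network tolerates asymmetry.

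We give such a criterion for all layer sizes and all encoders with no vanishing minor. It depends only on the signs of the minors. When it fails, the energy theorem has a converse: symmetry up to rescaling is necessary as well as sufficient for the absence of cycles. When it holds, we obtain convergence of every trajectory, with a margin of asymmetry independent of the thresholds and of the steepness of the local functions.

Section 2 contains definitions and earlier tools. Section 3 constructs cycles, section 4 proves convergence and states the classification, and section 5 gives applications.

## 2. Definitions

### 2.1 Folded networks

The network has $n$ visible and $p$ hidden units. Put $A=W_2$ and $C=W_1^\top$, both of size $n\times p$, and let $m=\min(n,p)$. With threshold vectors $b,b'$, one pass is

$$v(t)=C^\top x(t)-b',\quad y(t)=f(v(t)),\quad u(t+1)=Ay(t)-b,\quad x(t+1)=f(u(t+1)). \tag{2.1}$$

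The local function $f$ acts on each coordinate. It is *admissible* if it is bounded, continuous and nondecreasing. When we exclude cycles or prove convergence, each unit may have its own admissible function, and we omit the index. The *sigmoid network* at temperature $T$ has $f(s)=\tanh(s/2T)$ at every unit. A *cycle* is a periodic trajectory of least period $q\ge2$.

We use Euclidean and operator norms. The asymmetry $\delta$ of [5] is given by

$$\delta^2=2\|A-C\|^2/(\|A\|^2+\|C\|^2).$$

We call $A$ and $C$ *tied* if $A=\Delta C\Delta'$ for positive diagonal matrices $\Delta,\Delta'$.

### 2.2 Signs of minors

For $|I|=|J|$, let $C[I,J]$ be the submatrix with rows $I$ and columns $J$, and let $C_{IJ}$ be its determinant, with $C_{\emptyset\emptyset}=1$. A matrix is *generic* if no minor vanishes, which holds for almost all matrices. Two matrices $A,C$ are *concordant* if $A_{IJ}C_{IJ}>0$ for all $I,J$. A generic matrix $C$ is *separable* if there are signs $\epsilon(I),\epsilon'(J)\in\{\pm1\}$, equal to $1$ on the empty set, such that

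$$\operatorname{sgn}C_{IJ}=\epsilon(I)\,\epsilon'(J)\quad\text{whenever }|I|=|J|. \tag{2.2}$$

A *square of order* $k$ consists of a *core* $(I_0,J_0)$ with $|I_0|=|J_0|=k-1$, two further rows $i_1,i_2$, and two further columns $j_1,j_2$. Its *cross-ratio* is

$$r(C)=\frac{c_{11}c_{22}}{c_{12}c_{21}},\qquad c_{\mu\nu}=C_{I_0\cup\{i_\mu\},\,J_0\cup\{j_\nu\}}.$$

Borrowing a term from spin glasses [16], we call the square *frustrated* if $r(C)<0$. Squares of order 1 are ordinary $2\times2$ blocks.

A generic matrix is separable exactly when it has no frustrated square. Indeed, (2.2) gives $r(C)>0$. Conversely, suppose that all cross-ratios are positive and that $I,I'$ differ by one exchange. The sign of $C_{IJ}/C_{I'J}$ is then unchanged by an exchange in $J$, so it does not depend on $J$. Chains of exchanges extend this to all $I,I'$ of equal size, which gives (2.2).

The minors of the Schur complement of a core in $C$ are

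$$\pm\, C_{I_0\cup I,\,J_0\cup J}/C_{I_0J_0}, \tag{2.3}$$

where the sign is a function of $I$ times a function of $J$ and does not depend on $C$. Thus the squares with this core have the same cross-ratios as the $2\times2$ blocks of the Schur complement.

### 2.3 Lyapunov functions

#### 2.3.1 Energy

Let $\Phi$ be a primitive of $f$, and put

$$\beta(a,c)=\Phi(a)-\Phi(c)-f(c)(a-c).$$

Then $\beta(a,c)\ge0$, and equality implies $f(a)=f(c)$. For any vector $z$, define

$$H(t)=\sum_i\beta(u_i(t+1),u_i(t))+\sum_j\beta(v_j(t+1),v_j(t)),$$

$$V(t)=\langle x(t),Cy(t-1)\rangle-\sum_i\Phi(u_i(t))-\sum_j\Phi(v_j(t))+\langle z,(A-C)y(t-1)\rangle .$$

Apart from its last term, $V$ is the two-layer form of the energy of [5]. Substituting (2.1) into $H$ gives

$$H(t)=V(t)-V(t+1)-\big\langle x(t)-z,\ (A-C)(y(t)-y(t-1))\big\rangle. \tag{2.4}$$

If $A=C$, summing over a period gives $H\equiv0$, so there is no cycle. This is the argument of [5]; see [11] for binary units and [10] for convergence results. It covers all tied pairs, since $\Delta,\Delta'$ can be absorbed into the local functions and thresholds.

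We also need the three-point identity [3], which follows by expansion:

$$(f(a')-f(c))(a-c)=\beta(a,c)+\beta(c,a')-\beta(a,a')\ \ge\ -\beta(a,a'). \tag{2.5}$$

#### 2.3.2 Sign changes

A totally positive matrix does not increase the number of sign changes of a vector [6]. The convergence proofs of [1,15] use such a count to show that the first coordinate of a trajectory is eventually monotone.

Kushel [12] extended the spectral and variation-diminishing theorems to a class that includes the square matrices whose compounds are all diagonally similar to positive matrices. Separable matrices are a rectangular version of these, and lemma 3 below is a signed form of variation diminishing. For separable networks we have no distinguished monotone coordinate. We shall instead combine sign counting with (2.4).

## 3. Frustrated networks

We first show that the frustrated squares determine the whole matrix.

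**Lemma 1.** *Let $A,C$ be concordant, with $C$ not separable. If $r(A)=r(C)$ on every frustrated square, then $A$ and $C$ are tied.*

**Proof.** *Step 1.* Let $X,Y$ have nonzero entries with the same signs. Suppose that they have a frustrated $2\times2$ block, and equal cross-ratios on all such blocks. We claim that they are tied.

Put $\rho_{ij}=\log(X_{ij}/Y_{ij})$. Call two rows, or two columns, *alike* if their sign vectors are equal or opposite. If rows $i,i'$ are not alike, the sign of $Y_{ij}Y_{i'j}$ divides the columns into two nonempty sets. One column from each set gives a frustrated block, so $\rho_{ij}-\rho_{i'j}$ does not depend on $j$. There are at least two classes of alike rows, so any two rows are joined by a chain in which consecutive rows are not alike. Hence $\rho_{ij}$ is a function of $i$ plus a function of $j$, as claimed.

*Step 2.* Choose a frustrated square, and let $\hat I=I_0\cup\{i_1,i_2\}$ and $\hat J=J_0\cup\{j_1,j_2\}$. With the block $\hat I\times\hat J$ placed first, write

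$$C=\begin{pmatrix}M&N\\Q&R\end{pmatrix},\qquad A=\begin{pmatrix}M'&N'\\Q'&R'\end{pmatrix}.$$

By Cramer's rule, the block of $M^{-1}$ with rows $j,j'$ and columns $i,i'$ has the cross-ratio of the square in $M$ with core $(\hat I\setminus\{i,i'\},\hat J\setminus\{j,j'\})$. Step 1 therefore applies to $M'^{-1}$ and $M^{-1}$. Positive rescalings of the rows and columns of $A$ preserve the hypotheses, so we may assume $M'=M$.

*Step 3.* Let $i,i'$ be columns of $M^{-1}$ that are not alike, and choose $j,j'$ completing a frustrated block. Let $S,S'$ be the Schur complements of the corresponding core in $C,A$. By (2.3) and step 1, $S'=\Delta S\Delta'$. The two matrices agree on $\{i,i'\}\times\{j,j'\}$, so we may take $\Delta,\Delta'$ equal to 1 on these four indices.

For $l\notin\hat I$, let $w,w'$ be row $l$ of $QM^{-1}$ and of $Q'M^{-1}$. Their entries are nonzero by Cramer's rule. Passing to the Schur complement is a linear operation on rows that annihilates the rows of the core. Hence

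$$S_{lh}=w_iS_{ih}+w_{i'}S_{i'h}\qquad(h=j,j'),$$

and the same holds for $S',w'$. The $2\times2$ block is invertible, so $w'_i/w_i=w'_{i'}/w_{i'}=\Delta_l>0$.

Chains of columns that are not alike now show that $w'$ is a positive multiple of $w$. After rescaling the rows of $A$ outside $\hat I$, we have $Q'=Q$. The transposed argument gives $N'=N$.

Finally, the Schur complements of the original core are tied and now agree on a full row and a full column. Their entries are nonzero, so they are equal. This gives $R'=R$. ∎

The next lemma is a form of the classical creation of resonant cycles at a bifurcation.

**Lemma 2.** *Let $\lambda_0$ be a primitive $q$-th root of unity, $q\ge2$. Put $\mathbb K=\mathbb R$ if $q=2$ and $\mathbb K=\mathbb C$ otherwise. Let positive diagonal matrices $D,E$ depend smoothly on a parameter $\mu$, and suppose that at $\mu_0$:*

1. *$\lambda_0$ is a simple eigenvalue of $DAEC^\top$, and its continuation $\mu\mapsto\lambda(\mu)\in\mathbb K$ is a local diffeomorphism;*
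2. *no eigenvalue other than $\lambda_0,\bar\lambda_0$ has modulus 1;*
3. *all diagonal entries of $D,E$ are less than $1/2T$.*

*Then, for suitable thresholds, the sigmoid network at temperature $T$ has a cycle of period $q$.*

**Proof.** The derivative $f'$ maps $(0,\infty)$ diffeomorphically onto $(0,1/2T)$. Define $u^*,v^*>0$ by $f'(u_i^*)=d_i$ and $f'(v_j^*)=e_j$, and put

$$b=Af(v^*)-u^*,\qquad b'=C^\top f(u^*)-v^*.$$

The one-pass map $F_\mu$ fixes $f(u^*)$ and has Jacobian $DAEC^\top$ there. Choose affine coordinates in $\mathbb K\times\mathbb R^{n'}$, smooth in $\mu$, in which the fixed point is $0$ and the Jacobian is $\lambda(\mu)\oplus L(\mu)$. The function

$$G(\varepsilon,\mu,w)=\varepsilon^{-1}\big[F_\mu^q(\varepsilon,\varepsilon w)-(\varepsilon,\varepsilon w)\big]$$

extends smoothly to $\varepsilon=0$, where it equals $\big(\lambda(\mu)^q-1,\ (L(\mu)^q-\mathrm{Id})w\big)$. At $(0,\mu_0,0)$ it vanishes and has an invertible derivative in $(\mu,w)$. The implicit function theorem gives a zero for each small $\varepsilon\ne0$. The $k$-th iterate of the resulting periodic point is $(\varepsilon\lambda_0^k,0)+o(\varepsilon)$, so its least period is $q$. ∎

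**Theorem 1.** *Let $A,C$ be generic and not tied. Suppose that $C$ is not separable, or that $A,C$ are not concordant. Then there is an even $q$ such that, at every sufficiently low temperature, the sigmoid network has a cycle of period $q$ for suitable thresholds.*

**Proof.** By the Cauchy–Binet formula,

$$\det(\mathrm{Id}-\zeta DAEC^\top)=\sum_{|I|=|J|}(-\zeta)^{|I|}A_{IJ}C_{IJ}\prod_{i\in I}d_i\prod_{j\in J}e_j. \tag{3.1}$$

Take a core $(I_0,J_0)$ and further sets of rows $I_1$ and columns $J_1$. Set the $d_i,e_j$ equal to $1/h$ on the core, and equal to $h$ outside $I_0\cup I_1$ and $J_0\cup J_1$. The remaining entries form diagonal matrices $D_1,E_1$.

After multiplication by $h^{2|I_0|}$, (3.1) is a polynomial in $h$. By (2.3), its value at $h=0$ is

$$(-\zeta)^{|I_0|}A_{I_0J_0}C_{I_0J_0}\det(\mathrm{Id}-\zeta D_1XE_1Y^\top),$$

where $X,Y$ are the $I_1\times J_1$ blocks of the Schur complements in $A,C$.

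Suppose that $D_1XE_1Y^\top$ satisfies conditions 1 and 2 of lemma 2, with parameter $D_1$. By the implicit function theorem and Rouché's theorem, so does $DAEC^\top$ for small $h>0$, at a nearby parameter value. With $h$ fixed, condition 3 holds for all small $T$. It remains to choose $X$ and $Y$.

*Case 1: $A,C$ are not concordant.* Take $A_{IJ}C_{IJ}<0$ with $|I|$ minimal, and remove one row and one column to form the core. Then $X,Y$ are scalars with $XY<0$. The eigenvalue $d_1e_1XY$ passes through $-1$ with nonzero derivative in $d_1$. This gives $q=2$.

*Case 2: $A,C$ are concordant.* By lemma 1, some frustrated square has $r(A)\neq r(C)$. Let $X,Y$ be its $2\times2$ blocks, and put

$$g_{ij}=X_{ij}Y_{ij}>0,\quad \alpha=|X_{11}X_{22}|,\quad \alpha'=|X_{12}X_{21}|,\quad \gamma=|Y_{11}Y_{22}|,\quad \gamma'=|Y_{12}Y_{21}|.$$

Frustration gives $\det X\det Y=(\alpha+\alpha')(\gamma+\gamma')$, which we denote by $\Gamma$. Since $\alpha/\alpha'\ne\gamma/\gamma'$, the Cauchy–Schwarz inequality allows us to define $\theta_0\in(0,\pi/2)$ by

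$$\cos\theta_0=\big(\sqrt{\alpha\gamma}+\sqrt{\alpha'\gamma'}\big)/\sqrt\Gamma. \tag{3.2}$$

Fix $e_1,e_2$ by $g_{11}g_{21}e_1^2=g_{12}g_{22}e_2^2$ and $e_1e_2=\Gamma^{-1/2}$. Use as parameters $z_i=d_i(g_{i1}e_1+g_{i2}e_2)$. Then

$$z_1z_2=d_1d_2e_1e_2\big(\sqrt{\alpha\gamma}+\sqrt{\alpha'\gamma'}\big)^2,$$

so $D_1XE_1Y^\top$ has trace $z_1+z_2$ and determinant $z_1z_2/\cos^2\theta_0$.

For $0<\theta<\theta_0$, take

$$z_{1,2}=\cos\theta\pm\sqrt{\cos^2\theta-\cos^2\theta_0}\,.$$

The eigenvalues are then $e^{\pm\mathrm i\theta}$. Since $z_1,z_2$ are positive and distinct, the trace and determinant are local coordinates on the parameters, and hence so is the nonreal eigenvalue. We may take $\theta=2\pi/q$ for any integer $q>2\pi/\theta_0$, in particular an even one. ∎

When frustration appears among the entries themselves, the temperature can be made explicit and the higher minors play no role.

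**Corollary 1.** *Let all entries of $A,C$ have absolute values in $[w_-,w_+]$, with $w_->0$. Suppose that $C$ has a frustrated square of order 1 and that $A,C$ are not tied. Then, for every $T<w_-^2/2w_+$, the sigmoid network has a cycle for suitable thresholds.*

**Proof.** Use the empty core. If two corresponding entries have opposite signs, case 1 applies with $d_1=e_1\le1/w_-$.

Otherwise, step 1 of lemma 1 provides a block for case 2. There $d_1d_2=e_1e_2=\Gamma^{-1/2}\le1/2w_-^2$. Moreover, $e_1/e_2$ and the limit of $d_1/d_2$ as $\theta\to\theta_0$ both lie between $(w_-/w_+)^2$ and $(w_+/w_-)^2$. Hence all four slopes are below $w_+/w_-^2$ for $\theta$ near $\theta_0$. Choose such a $\theta$ with $\theta/2\pi$ rational. ∎

**Remark 1.** We do not claim that these sigmoid cycles attract. They become attracting if $f$ is replaced by an admissible function that keeps its values at the finitely many inputs used and is constant near each of them.

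## 4. Separable networks

In this section, up to theorem 3, $A$ and $C$ are concordant and separable. If $i$ is the $l$-th element of $I$, put

$$\sigma_I(i)=(-1)^l\epsilon(I)\,\epsilon(I\setminus\{i\}),$$

and define $\sigma'_J(j)$ in the same way from $\epsilon'$. These are signed circuits in the sense of oriented matroids [2]. Cramer's rule gives

$$\operatorname{sgn}\big(A[I,J]^{-1}\big)_{ji}=\sigma_I(i)\,\sigma'_J(j), \tag{4.1}$$

and likewise for $C$.

For $\xi\in\mathbb R^n$, define $Z(\xi)\subset\{\pm1,\dots,\pm m\}$ as follows. It contains $+k$ if some $I$ with $|I|=k$ has $\sigma_I(i)\xi_i>0$ for all $i\in I$. It contains $-k$ if the same holds for $-\xi$. Replacing $>$ by $\ge$ defines a larger set $\bar Z(\xi)$. On $\mathbb R^p$ we use $\sigma'$ in place of $\sigma$.

Write $\xi\preceq\xi'$ if $\xi=D\xi'$ with $D$ diagonal and nonnegative. This implies $Z(\xi)\subset Z(\xi')$.

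**Lemma 3.**

*(a) For nonzero $\eta\in\mathbb R^p$ and $\xi\in\mathbb R^n$, we have $\bar Z(A\eta)\subset Z(\eta)$ and $\bar Z(C^\top\xi)\subset Z(\xi)$.*

*(b) In a layer of size $m$, every nonzero vector satisfies $Z\ne-Z$.*

**Proof.** (a) By symmetry it suffices to treat $+k\in\bar Z(A\eta)$, witnessed by a set $I$. Let $g$ be the restriction of $A\eta$ to $I$.

Suppose $g\ne0$. Carathéodory's theorem for cones gives $\eta'\preceq\eta$, supported in a set $J$ of size $k$, with $A[I,J]\eta'_J=g$. By (4.1), $\sigma'_J(j)\eta'_j>0$ on $J$. Thus $+k\in Z(\eta)$.

If $g=0$, genericity implies that $\eta$ has more than $k$ nonzero coordinates, and that the corresponding columns, restricted to $I$, span $\mathbb R^I$. A small perturbation preserving the signs and support of $\eta$ therefore makes $g$ a positive multiple of $\sigma_I$. The previous argument then applies.

(b) Say $m=p$. For $\eta\ne0$ the set $Z(\eta)$ is nonempty. Let $k$ be the largest absolute value in it, and suppose that both $\pm k$ occur, witnessed by $J_\pm$. These two sets differ, so $k<m$.

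Choose $I$ of size $k$, and let $\eta^\pm=\pm A[I,J_\pm]^{-1}\sigma_I$, extended by zeros. By (4.1), $\eta'=\eta^++\eta^-$ is nonzero and $\eta'\preceq\eta$. Since $A\eta'$ vanishes on $I$, adding any index to $I$ shows that $\bar Z(A\eta')$ contains $k+1$ or $-(k+1)$. By (a), so does $Z(\eta)$, a contradiction. ∎

A *label* is a set $\Sigma\subset\{\pm1,\dots,\pm m\}$ with $\Sigma\ne-\Sigma$. To each label we attach two cones, not necessarily convex:

$$P_\Sigma=\{\xi: Z(\xi)\subset\Sigma\subset\bar Z(C^\top\xi)\},\qquad P'_\Sigma=\{\eta: Z(\eta)\subset\Sigma\subset\bar Z(A\eta)\}.$$

These conditions are closed jointly in the vector and the matrices. Both cones contain $0$, and replacing $\Sigma$ by $-\Sigma$ negates them. By lemma 3(a), their nonzero elements satisfy $Z=\Sigma$.

**Lemma 4.**

*(a) For any two trajectories there is a label $\Sigma$ such that $x(t)-\tilde x(t)\in P_\Sigma$ and $y(t)-\tilde y(t)\in P'_\Sigma$ for all large $t$.*

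*(b) There is $K\ge1$ such that, for distinct labels $\Sigma,\Sigma'$,*

$$|\xi|+|\xi'|\le K|\xi-\xi'|\qquad(\xi\in P_\Sigma,\ \xi'\in P_{\Sigma'}), \tag{4.2}$$

$$|\xi|+|\xi'|\le K|\xi+\xi'|\qquad(\xi,\xi'\in P_\Sigma), \tag{4.3}$$

$$|\xi||\eta|\le K\max_{i,j}\{-\xi_i(A\eta)_i,\ -\eta_j(C^\top\xi)_j\}\qquad(\xi\in P_\Sigma,\ \eta\in P'_{\Sigma'}). \tag{4.4}$$

*The first two inequalities also hold for the cones $P'$. One constant $K$ serves for any compact set of pairs $(A,C)$ with the given signs of minors.*

**Proof.** (a) Let $\xi(t),\eta(t)$ be the two differences. Monotonicity of the local functions gives $\eta(t)\preceq C^\top\xi(t)$ and $\xi(t+1)\preceq A\eta(t)$. If one difference vanishes, all later ones do, and any label works. Otherwise

$$Z(\xi(t+1))\subset\bar Z(A\eta(t))\subset Z(\eta(t))\subset\bar Z(C^\top\xi(t))\subset Z(\xi(t)).$$

This decreasing chain of finite sets becomes constant. Its final value is a label by lemma 3(b).

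(b) Cones with distinct labels meet only at $0$. Compactness of the set where $|\xi|+|\xi'|=1$ gives (4.2), and the choice $\Sigma'=-\Sigma$ gives (4.3).

For (4.4), let $|\xi|=|\eta|=1$. If the maximum were nonpositive, we would have

$$Z(\xi)\subset\bar Z(A\eta)\subset Z(\eta)\subset\bar Z(C^\top\xi)\subset Z(\xi),$$

and so $\Sigma=\Sigma'$. The maximum is therefore positive, and compactness bounds it below. Both compactness arguments allow $(A,C)$ to vary. ∎

**Theorem 2.** *If $A,C$ are concordant and separable, then no choice of thresholds and admissible functions gives a cycle of even period.*

**Proof.** On a cycle of period $2r$, the difference $\xi(t)=x(t+r)-x(t)$ is nonzero and satisfies $\xi(t+r)=-\xi(t)$. This contradicts lemma 4(a) and (4.3). ∎

**Theorem 3.** *Every separable matrix has a neighborhood $\mathcal N$ with the following property. If $A,C\in\mathcal N$, then every trajectory of (2.1) converges to a fixed point, for all thresholds and all admissible functions.*

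**Proof.** Take a closed ball around the matrix in which the signs of the minors are constant, and let $K$ be given by lemma 4 for all pairs in this ball. Choose $\mathcal N$ inside the ball so small that

$$18K^6\|A-C\|<1\qquad(A,C\in\mathcal N). \tag{4.5}$$

Fix a trajectory and let $\Omega$ be the set of accumulation points of its visible states. This set is nonempty and compact, and each of its points lies on a two-sided trajectory $(x(t))_{t\in\mathbb Z}$ contained in $\Omega$.

First, $\Omega$ contains at most two fixed points. Indeed, for a fixed point $z$, lemma 4(a) gives a label $\Sigma(z)$ with $\Omega-z\subset P_{\Sigma(z)}$. Distinct fixed points $z,z'\in\Omega$ then satisfy $\Sigma(z')=-\Sigma(z)$. This cannot hold for all pairs among three points.

Next, for each $\tau\ge1$, apply lemma 4(a) to the shift of the original trajectory by $\tau$ and to the trajectory itself. Since the cones are closed, we obtain labels $\Sigma_\tau$ such that every two-sided trajectory in $\Omega$ satisfies

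$$x(t+\tau)-x(t)\in P_{\Sigma_\tau},\qquad y(t+\tau)-y(t)\in P'_{\Sigma_\tau}\qquad(t\in\mathbb Z).$$

In the two cases below, $x(t)$ denotes such a two-sided trajectory.

*Case 1: $\Sigma_\tau=\Sigma$ for all $\tau\ge\tau_0$.* For $t_1<t_2<t_3$ with gaps at least $\tau_0$, (4.3) gives

$$|x(t_2)-x(t_1)|\le K|x(t_3)-x(t_1)|.$$

Choosing $x(t_1)$ and $x(t_3)$ close to a common accumulation point shows that $x(t)$ has limits $z_\pm$ as $t\to\pm\infty$. These are fixed points, and they satisfy $z_+-z_-\in P_\Sigma$ and $|x(t)-z_-|\le K|z_+-z_-|$. A nonconstant trajectory therefore joins two distinct fixed points. Since $\Omega$ has at most two and $\Sigma\ne-\Sigma$, all such trajectories run in the same direction.

*Case 2: $\Sigma_\tau$ changes infinitely often.* We show that $x(t)$ is constant. Put

$$s(t)=|x(t+1)-x(t)|,\qquad s'(t)=|y(t)-y(t-1)|.$$

*(i) One step bounds the whole future.* Call $l\ge1$ a *return* if $l=1$ or $\Sigma_l\ne\Sigma_{l-1}$. For a return $l$,

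$$|x(t+l)-x(t)|\le Ks(t),\qquad |x(t+1-l)-x(t)|\le Ks(t). \tag{4.6}$$

This is trivial for $l=1$. For $l>1$, apply (4.2) to $x(t+l)-x(t)$ and $x(t+l)-x(t+1)$, and then to $x(t+1)-x(t+1-l)$ and $x(t)-x(t+1-l)$.

Let $l<l'$ be consecutive returns, and let $1\le j\le l'-l$. The time $t+j$ divides $[t+1-l,\,t+l']$ into two intervals whose lengths lie in $[l,l'-1]$ and so carry the same label. By (4.3) and (4.6), $|x(t+j)-x(t+1-l)|\le2K^2s(t)$. Hence

$$|x(t+j)-x(t)|\le3K^2s(t)\qquad(0\le j\le l'-l).$$

For $0\le j<l'-l$ this gives $s(t+j)\le6K^2s(t)$. Applying (4.6) at time $t+j$, we get $|x(t+l+j)-x(t)|\le9K^3s(t)$. Every positive integer has the form $l+j$, so

$$|x(t')-x(t)|\le9K^3s(t)\qquad(t'\ge t). \tag{4.7}$$

In (2.4), take $z$ to be an accumulation point of $x(t)$ as $t\to+\infty$. Then

$$H(t)\le V(t)-V(t+1)+9K^3\|A-C\|\,s(t)s'(t). \tag{4.8}$$

*(ii) A change of label costs energy.* Let $\tau$ be the least integer with $\Sigma_{\tau+1}\ne\Sigma_\tau$, and put

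$$\xi=x(t+\tau)-x(t)\in P_{\Sigma_\tau},\qquad \eta=y(t+\tau)-y(t-1)\in P'_{\Sigma_{\tau+1}}.$$

Split off the first step of each difference. Since $\Sigma_1=\dots=\Sigma_\tau$, (4.3) gives $s(t)\le K|\xi|$ and $s'(t)\le K|\eta|$.

We have $A\eta=u(t+\tau+1)-u(t)$ and $C^\top\xi=v(t+\tau)-v(t)$. Apply (2.5) with $(a,a',c)$ equal to

$$\big(u_i(t+\tau+1),\,u_i(t+\tau),\,u_i(t)\big)\quad\text{and}\quad\big(v_j(t),\,v_j(t-1),\,v_j(t+\tau)\big).$$

This yields $\xi_i(A\eta)_i\ge-H(t+\tau)$ and $\eta_j(C^\top\xi)_j\ge-H(t-1)$. By (4.4),

$$s(t)s'(t)\le K^3\,[H(t-1)+H(t+\tau)]. \tag{4.9}$$

*(iii) Summation.* The functions $V$ and $H$ are bounded along the trajectory. Thus (4.8) and (4.9) give

$$\sum_{|t|\le N}H(t)\le O(1)+18K^6\|A-C\|\sum_{|t|\le N}H(t),$$

where $O(1)$ is bounded independently of $N$. By (4.5), $H$ is summable over $\mathbb Z$. Hence $s(t)s'(t)\to0$ as $t\to-\infty$.

The points $x(t+1),x(t)$ are the images of $y(t),y(t-1)$ under a uniformly continuous map, so $s(t)$ is small whenever $s'(t)$ is. Therefore $s(t)\to0$ as $t\to-\infty$, and (4.7) shows that the trajectory is constant.

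*Conclusion.* In both cases every two-sided trajectory in $\Omega$ has a fixed point as its backward limit. Moreover, some fixed point $z\in\Omega$ is the backward limit of no nonconstant trajectory in $\Omega$.

Suppose $\Omega\ne\{z\}$. Take a closed ball $U$ centered at $z$ that contains neither all of $\Omega$ nor another fixed point of $\Omega$. Choose times $t_k\to\infty$ along which the original trajectory tends to $z$, and let $t'_k$ be its first exit from $U$ after $t_k$. By continuity, $t'_k-t_k\to\infty$.

A subsequence of the shifts by $t'_k$ converges to a two-sided trajectory in $\Omega$ whose past lies in $U$ and whose value at time $0$ is not interior to $U$. It is nonconstant and has backward limit $z$, a contradiction. Hence $\Omega=\{z\}$. ∎

We can now answer the question of the introduction.

**Corollary 2.** *For a generic encoder $W_1$, the following are equivalent:*

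1. *There is $\delta_0>0$ such that no sigmoid network with this encoder and $\delta<\delta_0$ has a cycle, at any temperature and for any thresholds.*
2. *There is $\delta_0>0$ such that, when $\delta<\delta_0$, all trajectories converge to fixed points, for all thresholds and admissible functions.*
3. *$W_1$ is separable.*

**Proof.** Theorem 3 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. If $W_1$ is not separable, then $n,p\ge2$, and the tied decoders form a set of dimension $n+p-1<np$. Generic decoders that are not tied therefore exist with arbitrarily small $\delta$, and theorem 1 applies. ∎

We also obtain a classification with no assumption on $\delta$.

**Corollary 3.** *For generic $A,C$, the following are equivalent:*

1. *No choice of thresholds and admissible functions gives a cycle of even period.*
2. *$DAEC^\top$ has real nonnegative spectrum for all positive diagonal $D,E$.*
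3. *$A,C$ are tied, or they are concordant and separable.*

**Proof.** If 3 fails, theorem 1 contradicts 1, and its proof produces an eigenvalue contradicting 2. If 3 holds, then 1 follows from section 2.3.1 or theorem 2.

It remains to deduce 2 from 3. For a tied pair, $DAEC^\top$ is a positive diagonal matrix times a positive semidefinite one. For a concordant separable pair we argue as in [6,12]. When $k\le m$, the minors of order $k$ of $DAEC^\top$ have signs $\epsilon(I)\epsilon(I')$, so its $k$-th compound is similar to a positive matrix. With the eigenvalues ordered by decreasing modulus, Perron's theorem gives $\lambda_1\cdots\lambda_k>0$. Thus $\lambda_1,\dots,\lambda_m$ are positive. The others vanish because the rank is at most $m$. ∎

## 5. Applications

### 5.1 Principal components

The expectation of symmetry in [5] comes from the principal component solution of the linear problem, in which $A=C$ has orthonormal columns. Suppose that $p\ge2$ and that no entry vanishes. The coordinatewise products of two orthogonal columns take both signs, which gives a frustrated square of order 1. By corollary 1, this solution tolerates no asymmetry. The temperature needed for cycles does not tend to zero with $\delta$.

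For example, take

$$C=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad A=\begin{pmatrix}1&a\\-a&1\end{pmatrix},\qquad a>0.$$

Formula (3.2) gives $\theta_0=|\arctan a-\pi/4|$. For $a=1.1$, each period $q\ge133$ occurs for some temperature and thresholds.

**Remark 2.** At a fixed temperature, small asymmetry forces long cycles. Since the sigmoid has slope at most $1/2T$, we have $\beta(a,c)\ge T(f(a)-f(c))^2$. Sum (2.4) over a cycle of period $q$, with $z$ the mean of $x$, and use the discrete Wirtinger inequality

$$4\sin^2(\pi/q)\sum_t|x(t)-z|^2\le\sum_t|x(t+1)-x(t)|^2.$$

The Cauchy–Schwarz inequality then gives $\sin(\pi/q)\le\|A-C\|/4T$. Our cycles also require chosen thresholds, so they do not conflict with the simulations of [5].

### 5.2 Separated singular values

Let $C=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)\tilde U^\top$ with all $\lambda_k>0$. Assume that, for each $k$, the minors of order $k$ in the first $k$ columns of $U$ and of $\tilde U$ are nonzero. As all ratios $\lambda_{k+1}/\lambda_k$ tend to zero, the Cauchy–Binet formula gives

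$$C_{IJ}=\lambda_1\cdots\lambda_k\big(U_{I,\{1,\dots,k\}}\,\tilde U_{J,\{1,\dots,k\}}+o(1)\big)\qquad(|I|=|J|=k).$$

Thus, for almost every choice of singular vectors, sufficiently separated singular values make the encoder separable. Theorem 3 therefore covers many matrices that are not totally positive.

### 5.3 Parallel iterations

The same criterion governs the period-two theorem of [5].

**Corollary 4.** *Let $W$ be symmetric, generic, of order $n\ge3$, and not positive definite. Then $W$ is separable if and only if, for all $W'$ sufficiently close to $W$, the iteration $s(t+1)=f(W's(t)-b)$ has no cycle of period greater than 2, for any $b$ and any admissible $f$.*

**Proof.** Two parallel steps form one pass of (2.1) with $A=W'$ and $C=W'^\top$. If $W$ is separable, theorem 3 shows that $s(2t)$ converges.

Suppose $W$ is not separable. We first find $\xi$ with $\xi_i(W\xi)_i<0$ for all $i$. An eigenvector for a negative eigenvalue satisfies this on its support. Perturb it on that support so that $W\xi$ has no zero coordinate. Then give each remaining coordinate of $\xi$ a small value of the required sign.

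Choose a generic, nonseparable $W'$ arbitrarily close to $W$, with $\xi_i(W'\xi)_i<0$ for all $i$ and

$$w'_{12}w'_{23}w'_{31}\ne w'_{21}w'_{32}w'_{13}.$$

A relation $W'=\Delta W'^\top\Delta'$ would force $\Delta'=\Delta^{-1}$ through the diagonal entries, and hence equality of these products. So $W'$ and $W'^\top$ are not tied, and theorem 1 gives a cycle $(x(t),y(t))$ of period $q\ge2$.

Put $s(2t)=x(t)+R\xi$ and $s(2t+1)=y(t)-R\xi$. For each unit $i$, consider the finitely many pairs $\big((W's(t))_i,\,s_i(t+1)\big)$. Those with $t$ of a given parity lie on a strictly increasing graph. For large $R$ all of them do, because $\xi_i(W'\xi)_i<0$.

Finally, add $iR'$ to the state of unit $i$, and choose its threshold so that its input also increases by $iR'$. For large $R'$, the pairs of all units lie on one strictly increasing graph. Linear interpolation, extended by constants, gives an admissible $f$ with a cycle of period $2q$. ∎

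## 6. Conclusion

For a generic encoder, a small deviation from symmetry guarantees the absence of cycles exactly when the signs of its minors separate. One frustrated square makes symmetry up to rescaling necessary throughout the network. Without frustration, small asymmetry is harmless at every temperature, and all trajectories converge.

Several points remain open. The margin $\delta_0$ comes from compactness, and we have not estimated it. For concordant separable pairs far from symmetry, we exclude even periods but do not know whether odd periods can occur. Matrices with vanishing minors are covered only by corollary 1, and corollary 4 leaves aside positive definite matrices.

## References

[1] R. Alseidi, M. Margaliot, and J. Garloff, "On the spectral properties of nonsingular matrices that are strictly sign-regular for some order with applications to totally positive discrete-time systems," arXiv:1810.11358.

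[2] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G.M. Ziegler, *Oriented Matroids*, 2nd edition (Cambridge Univ. Press, 1999).

[3] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, **3** (1993) 538–543.

[4] M. Di Marco, M. Forti, and A. Tesi, "Existence and characterization of limit cycles in nearly symmetric neural networks," *IEEE Trans. Circuits Syst. I*, **49** (2002).

[5] F. Fogelman Soulié, C. Mejia, E. Goles, and S. Martinez, "Energy functions in neural networks with continuous local functions," *Complex Systems*, **3** (1989) 269–293.

[6] F.R. Gantmacher and M.G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition (AMS Chelsea, 2002).

[7] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, **30** (1980) 187–189.

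[8] J.J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, **79** (1982) 2554–2558.

[9] D.J. Im, M.I. Belghazi, and R. Memisevic, "Conservativeness of untied auto-encoders," arXiv:1506.07643.

[10] P. Koiran, "Dynamics of discrete time, continuous state Hopfield networks," *Neural Computation*, **6** (1994) 459–468.

[11] B. Kosko, "Bidirectional associative memories," *IEEE Trans. on Systems, Man and Cybernetics*, **18** (1988) 49–60.

[12] O.Y. Kushel, "Cone-theoretic generalization of total positivity," arXiv:1301.3731.

[13] C.M. Marcus and R.M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, **40** (1989) 501–504.

[14] A. Radhakrishnan, M. Belkin, and C. Uhler, "Overparameterized neural networks implement associative memory," *Proc. Nat. Acad. Sci. USA*, **117** (2020) 27162–27170.

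[15] J. Smillie, "Competitive and cooperative tridiagonal systems of differential equations," *SIAM J. Math. Anal.*, **15** (1984) 530–534.

[16] G. Toulouse, "Theory of the frustration effect in spin glasses: I," *Commun. Phys.*, **2** (1977) 115–119.
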